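# Lowering the Double Descent Peak Has an Exact Price in Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random feature regression, the double descent peak comes from an interaction between the initialization and the training set. This suggests choosing the features to suit the training set, a remedy that lower bounds for data-independent features do not cover. We determine how far it can go. We split the information carried by the features into a part $I_X$ about the inputs and a part $I_Y$ about the labels, and leave the readout unrestricted. For every input distribution, teacher and feature family, interpolating $m$ labels with $n$ features and test error $\sigma_\varepsilon^2m/T$, under Gaussian noise of variance $\sigma_\varepsilon^2$, requires

$$I_X+2I_Y\ \ge\ \int_{n-m}^{n}\log_+(T/s)\,ds-O(\log(2+T)).$$

Explicit examples attain this bound up to the logarithmic term. For random feature networks, input information is far less useful and enters only through $\sqrt{I_X}$. At the interpolation threshold, the best of $k$ initializations therefore has error at least about $\sigma_\varepsilon^2m/(2\log k)$, and at least of order $\sigma_\varepsilon^2m/\sqrt{\log k}$ if it is chosen without the labels.

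## 1 Introduction

A model with just enough features to fit noisy data usually predicts badly, and improves when features are either added or removed [2, 3]. Adlam and Pennington [1] traced this peak to its source. They split the variance of random feature regression among the parameters $P$, the inputs $X$ and the label noise $\varepsilon$, and found that only the interaction terms $V_{PX}$ and $V_{PX\varepsilon}$ diverge. They concluded that marginalizing over either the parameters or the data removes the divergence.

Their diagnosis suggests a further remedy. If the trouble lies in the pairing of an initialization with a training set, one can look for a better pairing. One could try many seeds and keep one, prune a wider network, or otherwise let $P$ depend on the data. Unlike an ensemble, the result would be a single model of the original width.

With unlimited dependence the peak certainly disappears, since the features can be narrow spikes at the training points. The question is how much dependence is needed. We measure it by mutual information and compute the optimal trade-off. At the threshold the answer is simple. Features that carry $I$ nats about the data, with $1\ll I\le m/2$, leave a test error of at least $(1-o(1))\sigma_\varepsilon^2m/(2I)$, and the constant is optimal.

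### 1.1 Related Work

Multivariate decompositions of the peak appear in [1, 4, 5]. They require the parameters and the data to be independent.

Closest to our work is Holzmüller [6]. Building on Mourtada [7], he proves the distribution-free bound $\sigma_\varepsilon^2m/(n-m+1)$ for interpolation with $n\ge m$ features. Muthukumar et al. [8] give related bounds under distributional assumptions, and Ghosh and Belkin [9] allow nonzero training loss. In these results the features are fixed or drawn independently of the data, so $I_X=I_Y=0$. At that point Holzmüller's bound is slightly more precise than ours and allows non-Gaussian noise. Theorem 1 determines the rest of the curve.

Selecting features exploits the lower tail of the test error. Zhu and Lu [10] show that for Gaussian designs away from the threshold, the noise-averaged error has lower deviations of speed $m^2$. Quadratic exponents for small Gaussian singular values go back to Szarek [11]. Our $\sqrt{I_X}$ law is a counterpart that holds at the threshold, at all scales, and for nonlinear features.

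Controlling selection by mutual information is due to Russo and Zou [12] and Xu and Raginsky [13]. The information held by an entire predictor is studied in [14, 15, 16], and Manoj and Srebro [16] also split it between inputs and labels. We charge only for the features. The readout may carry infinite information.

Our main tool is a bound on ratios of determinants. It combines the Cauchy–Binet identity, used as in volume sampling [17], with the expected characteristic polynomials of Marcus, Spielman and Srivastava [18]. We also borrow the reduction to whitened features [8, 9], Gaussian linearization of quadratic forms [19], a Hermite argument for smallest eigenvalues [20], and a null-space argument from compressed sensing [21]. All proofs are in the Supplementary Material.

### 1.2 Our Contributions

1. We find the least value of $I_X+2I_Y$ compatible with a given test error of an interpolator, up to an additive logarithm, for all $n\ge m$.
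2. We extend the lower bound, up to constants, to every width and training loss.
3. We prove that in the model of [1], input information enters only through its square root.
4. We give selection rules in that model that match these bounds in order for the linear activation, and match the label-aware bound up to a logarithm for $\tanh$.

## 2 Information Decomposition

Let $X=(x_1,\dots,x_m)$ be i.i.d. from a distribution $\mu$, and let

$$Y_i=f_\beta(x_i)+\varepsilon_i,\qquad \varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2I_m),\qquad \sigma_\varepsilon>0.$$

The teacher $f_\beta\in L^2(\mu)$ may be fixed or random, and $\beta,X,\varepsilon$ are independent. The parameters $P$ may have any joint law with them. All spaces are standard Borel, all maps are measurable, and logarithms are natural.

Once $P$ depends on the data, the terms of the variance decomposition need not be nonnegative. The chain rule for mutual information still gives two nonnegative terms:

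$$I(P;\beta,X,\varepsilon)=I_X+I_Y,\qquad I_X:=I(P;X),\qquad I_Y:=I(P;\beta,\varepsilon\mid X).$$

If $P$ is computed from $(X,Y)$ and independent randomness, then $I_Y=I(P;Y\mid X)$. We call a rule *label-blind* if $I_Y=0$.

**Example 1.** Draw $k$ candidates independently of the data and select one by any criterion, even the true test error. Then $I_X+I_Y\le\log k$.

**Example 2.** Redraw $P$ from a prior until it passes a data-dependent test. If the pass probability is at least $p$ for every dataset, the conditional density of $P$ relative to the prior is at most $1/p$. Hence $I_X+I_Y\le\log(1/p)$.

## 3 The Price of Interpolating with Data-Dependent Features

**Problem setup and notation.** Each value of $P$ specifies $n$ features that are linearly independent in $L^2(\mu)$. The predictor $\hat y$ is any element of their span, chosen in any way. With $\|\cdot\|$ the norm of $L^2(\mu)$, define

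$$E_{\rm test}:=\mathbb E\|\hat y-f_\beta\|^2,\qquad E_{\rm train}:=\frac1m\mathbb E\sum_i(\hat y(x_i)-Y_i)^2,\qquad \Delta:=(n-m)_+.$$

Independent Gaussian features with $T$ surplus dimensions have noise error about $\sigma_\varepsilon^2m/T$. We therefore describe a test error by its *effective distance* $T$ from the threshold.

### 3.1 Main Result: The Exact Trade-off Between Information and Test Error

For $n\ge m$, let $J(T):=\int_\Delta^n\log_+(T/s)\,ds$. Explicitly,

$$J(T)=\begin{cases}0,&T\le\Delta,\\ T-\Delta-\Delta\log(T/\Delta),&\Delta\le T\le n,\\ J(n)+m\log(T/n),&T\ge n,\end{cases}$$

where $\Delta\log(T/\Delta)$ is read as $0$ when $\Delta=0$.

**Theorem 1.** *Let $n\ge m$ and $T>0$.*

*(a) If $E_{\rm train}=0$ and $E_{\rm test}\le\sigma_\varepsilon^2m/T$, then*

$$I_X+2I_Y\ \ge\ J(T)-2\log(1+\min\{T,n\})-5.$$

*(b) For every $T>\Delta$ there is a model with $E_{\rm train}=0$, $E_{\rm test}\le\sigma_\varepsilon^2m/T$ and*

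$$I_X+2I_Y\ \le\ J(T)+\log(1+\min\{T,n\})+C,$$

*where $C$ is an absolute constant.*

At the threshold $n=m$, the least cost of test error $R\sigma_\varepsilon^2$ is thus, up to the logarithmic term,

$$m/R\quad\text{for }R\ge1,\qquad\qquad m\big(1+\log(1/R)\big)\quad\text{for }R\le1.$$

**Remark 1.** Neither weight in $I_X+2I_Y$ can be lowered. For $T\ge n$, the example in (b) is label-blind. For $T\le n$, it satisfies $2(I_X+I_Y)\le J(T)+O(\log(2+T))$, so (a) forces $I_X=O(\log(2+T))$. In this second range, $J(T)/2$ is also the optimal *total* information, to the same accuracy.

## 4 Fine-Grained Analysis of the Peak

### 4.1 Inputs and Labels: A Quadratic Gap

The next result does not assume interpolation, so it covers ridge regression and early stopping at any width. Call a span of features *$L$-subgaussian* if every $g$ in it satisfies $\mathbb E_xe^{g(x)}\le2e^{L^2\|g\|^2/2}$.

**Theorem 2.** *Let $m,n\ge1$ and $S:=mE_{\rm train}/\sigma_\varepsilon^2$.*

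*(a) For an absolute constant $c>0$,*

$$E_{\rm test}+\sigma_\varepsilon^2\ \ge\ \frac{c\,\sigma_\varepsilon^2\,m}{1+\Delta+S+I_X+I_Y}.$$

*(b) If the span is $L$-subgaussian with probability at least $1/2$, then for a constant $c_L>0$ depending only on $L$,*

$$E_{\rm test}+\sigma_\varepsilon^2\ \ge\ \frac{c_L\,\sigma_\varepsilon^2\,m}{1+\Delta+S+\sqrt{I_X}+I_Y}.$$

The denominator lists the only ways to lower the peak: add width, fit less closely, learn about the inputs, or learn about the labels.

### 4.2 Random Feature Regression: Label-Blind Rules Need $m^2$ Nats

The *random feature model* of [1] has $x\sim\mathcal N(0,I_{n_0})$ and $f_\beta(x)=\beta^\top x/\sqrt{n_0}$, with $\beta$ standard Gaussian. Its features are $\sigma(Wx/\sqrt{n_0})$ with $P=W\in\mathbb R^{n\times n_0}$. We hold $\phi=n_0/m$ fixed and keep $n/n_0$ bounded.

Call $W$ *regular* if $\|W\|_{\rm op}\le K\sqrt{n_0}$, every row has length within $\delta\sqrt{n_0}$ of $\sqrt{n_0}$, and the cosines between distinct rows are at most $\delta$ in absolute value. Here $K\ge2+\sqrt{n/n_0}$ is fixed and $\delta>0$ is a small constant depending on $\sigma$ and $K$. By standard Gaussian tail bounds, a Gaussian $W$ is regular with probability at least $1-e^{-cn_0}$ for large $n_0$.

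**Corollary 1.** *Let $\sigma$ be Lipschitz and not affine. If $W$ is regular with probability at least $1/2$, then Theorem 2(b) holds with a constant depending only on $\sigma$ and $K$.*

For large $n_0$, this covers every coupling with the data that leaves $W$ marginally Gaussian. It also covers selection among $e^{cn_0/2}$ Gaussian seeds, or among any number of regular ones. An interpolator with $n=m$ and bounded test error therefore needs $\sqrt{I_X}+I_Y=\Omega(m)$. A label-blind rule must store a constant number of nats for every entry of $W$.

## 5 Seed Selection

The obstruction also holds with high probability, so it is not an effect of rare, very large errors.

**Corollary 2.** *Let $n=m$, and take any $k$ feature maps that are jointly independent of the data. For every integer $1\le j\le m$, the probability that one of their spans contains an interpolator with $\|\hat y-f_\beta\|^2\le\sigma_\varepsilon^2(m/j-1)$ is at most $k\sqrt j\,e^{1-j/2}$.*

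If $k\to\infty$ and $\log k=o(m)$, the best seed thus has error at least $(1-o(1))\sigma_\varepsilon^2m/(2\log k)$ with probability tending to one. By comparison, averaging $k$ seeds divides the interaction terms of [1] by $k$, at the cost of using $kn$ features.

Both rates in Theorem 2(b) occur in the random feature model. For the linear activation the span is $1$-subgaussian, so the theorem applies.

**Proposition 1.** *Let $\sigma(u)=u$, $n=m$ and $n_0\ge m+2$. Put*

$$E_\infty:=1-\frac m{n_0}+\frac{\sigma_\varepsilon^2m}{n_0-m-1},\qquad \nu:=1-\frac m{n_0}+\sigma_\varepsilon^2\frac{n_0-m}{n_0-m-1}.$$

*For every integer $2\le t\le m$, there are rules as in Example 2, with Gaussian prior, whose ridgeless predictors satisfy respectively:*

*(a) $I_X+I_Y\le t/2+O(\log t)$ and $E_{\rm test}\le E_\infty+\nu m/t$;*

*(b) $I_Y=0$, $I_X\le t^2$ and $E_{\rm test}\le E_\infty+6\nu m/t$.*

For $\phi>1$, the limit of $E_\infty$ is $B+V_X+V_{X\varepsilon}$ in the notation of [1], which is the error of the infinite ensemble.

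For nonlinear activations, pruning nearly matches Corollary 2.

**Proposition 2.** *Let $\sigma$ be odd, Lipschitz and nonlinear. There is a constant $C$, depending on $\sigma,\phi,\sigma_\varepsilon$, such that the following holds for integers $C\log m\le t\le m$. Draw $m+t$ Gaussian neurons, and keep $m$ of them that support an interpolating readout of minimum $\ell_1$ norm. Then $I_X+I_Y\le\log\binom{m+t}{t}\le t\log(2em/t)$. With probability tending to one over $X$ and the drawn neurons, such a readout exists and its test error, averaged over $\beta$ and $\varepsilon$, is at most $Cm/t$.*

Taking $t=m$ shows that for $\tanh$, $O(m)$ nats remove the peak when the labels may be used.

## 6 Conclusion

The interaction behind double descent can be weakened by matching the features to the data, and we have computed the least information this takes. In random feature networks, the labels are quadratically more useful for this purpose than the inputs.

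The results have limits. They assume Gaussian label noise. They say nothing when the information is infinite, as it typically is for noiseless gradient training of real-valued features. The exact examples in Theorem 1(b) use a zero teacher, and we prove that the label-blind rate is attained only for the linear activation.

## Broader Impact

This work is mathematical, and we foresee no direct societal harm from it.

---

# Supplementary Material

## S1 Two Bounds on a Log-Determinant

For the lower bounds, rescale so that $\sigma_\varepsilon=1$, and write $R:=E_{\rm test}$ and $S:=mE_{\rm train}$. We may assume that $R,S,I_X,I_Y$ are finite. We write $|\cdot|$ for the Euclidean norm and $G+\lambda$ for $G+\lambda I$.

Whiten the features to obtain $z_P(x)\in\mathbb R^n$ with $\mathbb E_xz_P(x)z_P(x)^\top=I_n$. Let $Z$ be the $m\times n$ matrix with rows $z_i:=z_P(x_i)$, and let $G:=ZZ^\top$. The strategy is to bound

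$$\Lambda:=\log\frac{\det(G+\lambda)}{\det(G+\rho)}\ \ge0,\qquad 0\le\rho<\lambda,$$

from above using the labels and from below using the inputs.

Both steps use the Donsker–Varadhan inequality

$$\mathbb E_\pi F\le \mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^F,\tag{DV}$$

together with

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid P)\,\|\,\mu^m\big)=I_X,\qquad \mathbb E\,\mathrm{KL}\big(\mathrm{law}(\varepsilon\mid P,\beta,X)\,\|\,\mathcal N(0,I_m)\big)=I(P;\varepsilon\mid\beta,X)\le I_Y.$$

We write $\mathbb E_0$ for expectation with $X\sim\mu^m$ independent of $P$.

### S1.1 The labels

**Lemma S1.** *Let $u:=(\lambda-\rho)(R+S/\rho)$. If $S=0$, we also allow $\rho=0$, with $u:=\lambda R$. Then*

$$\mathbb E\Lambda\ \le\ 2I_Y+m\log(1+u/m)\ \le\ 2I_Y+u.$$

*Proof.* Write $f_\beta=\theta_*^\top z_P+f_\perp$ with $f_\perp$ orthogonal to the features, and write $\hat y=(\theta_*+v)^\top z_P$. Put $\xi:=f_\perp(X)+\varepsilon$. Then $\|\hat y-f_\beta\|^2\ge|v|^2$, and the vector of training residuals is $\xi-Zv$. For $\rho>0$, minimizing over $v$ gives

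$$|v|^2+|\xi-Zv|^2/\rho\ \ge\ \xi^\top(G+\rho)^{-1}\xi.$$

If $S=0$, then $\xi=Zv$ almost surely. Since $I_Y<\infty$, $\xi$ has a density given $(P,\beta,X)$, so $Z$ has rank $m$ almost surely and $|v|^2\ge\xi^\top G^{-1}\xi$. In both cases, $M:=(\lambda-\rho)(G+\rho)^{-1}$ satisfies

$$\mathbb E\,\xi^\top M\xi\le u,\qquad \det(I+M)=e^\Lambda.$$

Fix $(P,\beta,X)$, which fixes $M$ and $f_\perp(X)$. For $0<c\le1$, completing the square gives

$$\mathbb E_{\varepsilon\sim\mathcal N(0,I)}\exp\Big(\tfrac{1-c}2|\varepsilon|^2-\tfrac c2\xi^\top M\xi\Big)\le c^{-m/2}e^{-\Lambda/2},\tag{S1}$$

with equality when $f_\perp(X)=0$. Apply (DV) and average over $(P,\beta,X)$. Since $\mathbb E|\varepsilon|^2=m$, we get

$$(1-c)m-cu\le2I_Y-m\log c-\mathbb E\Lambda.$$

The choice $c=m/(m+u)$ makes the left side vanish. ∎

### S1.2 The inputs

**Lemma S2.** *Let $z_1,\dots,z_m$ be i.i.d. in $\mathbb R^n$ with $\mathbb Ez_iz_i^\top=I_n$. For every integer $j\ge1$ and all $0\le\rho<\kappa<\lambda$, with $a:=\lambda-\kappa$,*

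$$\mathbb E\,\frac{\det(G+\rho)}{\det(G+\lambda)}\ \le\ \binom{m+j}{j}^{-1}\frac{j!\,e^a}{a^j(1-\rho/\kappa)^j}\Big(\frac\lambda\kappa\Big)^{n-m}.$$

*If $n\ge m$, then also $\mathbb E\det G=n!/\Delta!$.*

*Proof.* Draw $j$ further independent copies. Let $A:=\sum_{i\le m}z_iz_i^\top$ and $A_+:=\sum_{i\le m+j}z_iz_i^\top$. For $U\subseteq[m+j]$, let $G_U$ be the Gram matrix of $(z_i)_{i\in U}$. With $\det G_\emptyset=1$, we have

$$\det(G_U+\rho)=\sum_{V\subseteq U}\rho^{|U|-|V|}\det G_V.$$

A set $V$ of size $m-i$ lies in $\binom{j+i}{i}$ sets $U$ of size $m$. Also $\binom{j+i}{i}(\rho/\kappa)^i(1-\rho/\kappa)^j\le1$, since it is a binomial probability. Therefore

$$(1-\rho/\kappa)^j\sum_{|U|=m}\det(G_U+\rho)\le\sum_{V\subseteq[m+j]}\kappa^{m-|V|}\det G_V=\kappa^{m-n}\det(A_++\kappa).$$

By exchangeability,

$$\mathbb E\,\frac{\det(G+\rho)}{\det(A_++\kappa)}\le\binom{m+j}{j}^{-1}\frac{\kappa^{m-n}}{(1-\rho/\kappa)^j}.\tag{S2}$$

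For a fixed matrix $H$, the identity $\det(H+zz^\top)=\det H+z^\top\mathrm{adj}(H)z$ gives

$$\mathbb E\det(H+t+zz^\top)=(1+\partial_t)\det(H+t).\tag{S3}$$

Apply this $j$ times to $\chi(t):=\det(A+t)$:

$$\mathbb E[\det(A_++\kappa)\mid Z]=\sum_{i=0}^j\frac{j!}{(j-i)!}\,\frac{\chi^{(i)}(\kappa)}{i!}\le j!\,e^aa^{-j}\chi(\kappa+a).$$

The inequality uses $1/(j-i)!\le e^aa^{i-j}$, the nonnegativity of all $\chi^{(i)}(\kappa)$, and Taylor's formula. Now $\chi(\kappa+a)=\lambda^{n-m}\det(G+\lambda)$. Jensen's inequality for the reciprocal, applied in (S2) conditionally on $Z$, proves the first claim.

By (S3), $\mathbb E\chi(t)=(1+\partial_t)^mt^n$. Comparing coefficients of $t^{n-m}$ proves the second claim. ∎

Applying (DV) to $F=-\Lambda$ and then using Lemma S1 gives

$$I_X+2I_Y\ \ge\ -\log\mathbb E_0e^{-\Lambda}-m\log(1+u/m).\tag{S4}$$

Lemma S2, applied conditionally on $P$, bounds the first term on the right.

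## S2 Proof of Theorem 1

### S2.1 The lower bound for $T\le n$

Let $D:=T-\Delta\le m$. If $D\le2$, then $J(T)\le2$ and there is nothing to prove. Assume $D>2$.

Take $\rho=0$ and $\lambda=aT/D$, with $a>0$ to be chosen. Then $\lambda/\kappa=T/\Delta$ and $u/m\le a/D$. When $\Delta=0$, use Lemma S2 in the limit $\kappa\downarrow0$. Inequality (S4) becomes

$$I_X+2I_Y\ge\log\frac{(m+j)!}{m!\,j!^2}+j\log a-a-m\log\Big(1+\frac aD\Big)-\Delta\log\frac T\Delta.\tag{S5}$$

The numbers $D_j:=jm/(m+j)$ increase to $m$ in steps smaller than $1$. Let $j$ be the largest integer with $D_j\le D-1$. Then $j\ge1$ and $D_j>D-2$. Since $m-D_j\ge1$,

$$j=D_j+\frac{D_j^2}{m-D_j}\le D^2.$$

Choose $a:=j^2/(m+j)$, so that $j-a=D_j$ and $a/D\le a/D_j=j/m$. Stirling's bounds $\sqrt i\,(i/e)^i\le i!\le e\sqrt i\,(i/e)^i$ give

$$\log\frac{(m+j)!}{m!\,j!^2}\ge m\log\Big(1+\frac jm\Big)-j\log a+j-\log j-3.$$

Substituting into (S5),

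$$I_X+2I_Y\ge D_j-\log j-3-\Delta\log(T/\Delta)\ge J(T)-2\log D-5.$$

### S2.2 The lower bound for $T>n$

Take $\rho=0$. Since $\log\det G\ge m\log\lambda-\Lambda$, Lemma S1 gives

$$\mathbb E\log\det G\ge-m\log(1/\lambda+1/T)-2I_Y.$$

By (DV) and Lemma S2, $\mathbb E\log\det G\le I_X+\log(n!/\Delta!)$. Letting $\lambda\to\infty$,

$$I_X+2I_Y\ge m\log\frac Tn+\sum_{i=\Delta+1}^n\log\frac ni.$$

The sum is at least

$$\int_{\Delta+1}^n\log\frac ns\,ds\ \ge\ J(n)-\int_0^1\log\frac ns\,ds=J(n)-\log n-1.$$

This completes the proof of (a).

### S2.3 Matching examples

In both examples the teacher is zero, and an input is a sequence $x=(x^{(1)},x^{(2)},\dots)$ of i.i.d. blocks. Feature map number $l$ reads block $l$ only, and $P$ is the first $l$ to pass a test. In each case $P$ is geometric with some parameter $p$, so its entropy gives $I_X+I_Y\le\log(1/p)+1$. The readout is the minimum-norm interpolator.

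**Gaussian features, $\Delta<T\le n$.** Each block is $\mathcal N(0,I_n)$, and the features are its coordinates. Block $l$ has test error $\varepsilon^\top G_l^{-1}\varepsilon$, where $G_l$ is an $m\times m$ Wishart matrix with $n$ degrees of freedom. For fixed $\varepsilon\ne0$, we have [22, Theorem 3.2.12]

$$|\varepsilon|^2/\varepsilon^\top G_l^{-1}\varepsilon\sim\chi^2_{\Delta+1}.\tag{S6}$$

Accept a block if this ratio is at least $T$. Then $E_{\rm test}\le\mathbb E|\varepsilon|^2/T=\sigma_\varepsilon^2m/T$.

By Stirling's formula, the $\chi^2_{\Delta+1}$ density at $s$ is at least $c\,s^{-1/2}(s/\Delta)^{\Delta/2}e^{-(s-\Delta)/2}$ for an absolute $c>0$. Integrating over $[T,T+1]$ gives

$$p\ge c'(1+T)^{-1/2}e^{-J(T)/2}.\tag{S7}$$

Hence $I_X+2I_Y\le2(I_X+I_Y)\le J(T)+\log(1+T)+C$.

**Indicator features, $T\ge n$.** Each block is uniform on $[0,1]$, and the features are the indicators of the intervals $[(i-1)/T,i/T)$ for $i\le n$. Accept a block if the $m$ training points fall in $m$ distinct such intervals. The interpolator equals $\varepsilon_i$ on the interval containing point $i$ and vanishes off the occupied intervals, so $E_{\rm test}=\sigma_\varepsilon^2m/T$. The rule is label-blind, and

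$$\log(1/p)=\sum_{i=\Delta+1}^n\log(T/i)\le J(T).$$

Hence $I_X+2I_Y\le J(T)+1$. ∎

## S3 Proof of Theorem 2

### S3.1 Arbitrary features

Take $\kappa=\lambda/2$ and $\rho=\lambda/4$, so that $u=3\lambda R/4+3S$. Using $\binom{m+j}{j}\ge m^j/j!$ and $j!\le j^j$ in Lemma S2,

$$\mathbb E_0e^{-\Lambda}\le2^\Delta e^{\lambda/2}\big(4j^2/(\lambda m)\big)^j.$$

With $\lambda=4ej^2/m$, inequality (S4) gives

$$I_X+2I_Y+3S+\Delta\ \ge\ j-9j^2(R+1)/m.$$

This also holds trivially for $j=0$. For $j=\lfloor m/(18(R+1))\rfloor$, the right side is at least $j/2\ge m/(36(R+1))-1/2$. This proves (a).

### S3.2 Subgaussian features

Let $\mathbb E'$ denote expectation conditional on the event that the span is $L$-subgaussian. This event depends only on $P$, and $\mathbb E'\le2\mathbb E$ on nonnegative variables. We bound

$$w:=\mathbb E'\,\lambda\operatorname{tr}(G+\lambda)^{-1}$$

from both sides.

**Upper bound.** Take $\rho=\lambda/2$. The inequality $-\log(1-y)\ge y$ gives $\Lambda\ge\frac\lambda2\operatorname{tr}(G+\lambda)^{-1}$. By Lemma S1,

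$$w\le4\,\mathbb E\Lambda\le8I_Y+2\lambda R+4S.\tag{S8}$$

**Lower bound.** For $U\subseteq[m]$, let $Q_U:=(\lambda+\sum_{i\notin U}z_iz_i^\top)^{-1}$. Put $q_i:=z_i^\top Q_{\{i\}}z_i$ and $\bar q:=\frac1m\sum_i\mathbb E'q_i$. The Schur complement formula gives $\lambda[(G+\lambda)^{-1}]_{ii}=1/(1+q_i)$, so Jensen's inequality gives

$$w\ge m/(1+\bar q).\tag{S9}$$

To bound $\bar q$, we leave out $s$ samples at once, so that they share the information $I_X$. If $|U|=s$ and $i\in U$, then $q_i\le z_i^\top Q_Uz_i$. The matrix $\lambda(Q_U-Q_\emptyset)$ has rank at most $s$ and norm at most $1$. Hence

$$\lambda\operatorname{tr}Q_U\le\lambda\operatorname{tr}Q_\emptyset+s\le\lambda\operatorname{tr}(G+\lambda)^{-1}+\Delta+s.$$

Let $z=z_P(x)$ for a fresh $x$, let $\gamma$ be an independent standard Gaussian vector, and let $0\preceq L^2H\preceq I/2$. Subgaussianity gives

$$\mathbb E_xe^{z^\top Hz/2}=\mathbb E_\gamma\mathbb E_xe^{z^\top H^{1/2}\gamma}\le2\det(I-L^2H)^{-1/2}\le2e^{L^2\operatorname{tr}H}.$$

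Take $H=\lambda Q_U/(2L^2)$ and condition on the inputs outside $U$. For each $P$ with subgaussian span, it follows that

$$F:=\sum_{i\in U}\Big(\frac{\lambda z_i^\top Q_Uz_i}{4L^2}-\frac{\lambda\operatorname{tr}Q_U}2-\log2\Big)$$

satisfies $\mathbb E_{X\sim\mu^m}e^F\le1$. By (DV), $\mathbb E'F\le2I_X$. Averaging over all $U$ of size $s$ gives

$$\lambda\bar q\le2L^2\big(w+\Delta+s+2+4I_X/s\big).$$

Choose $s=\lfloor2\sqrt{I_X}\rfloor+1$. If $s>m$, then $\sqrt{I_X}\ge m/2$ and (b) is trivial. Otherwise $\lambda\bar q\le2L^2(w+r)$, where $r:=\Delta+3+4\sqrt{I_X}$. Then (S9) gives

$$m\lambda\le w(\lambda+\lambda\bar q)\le2L^2\Big(w+r+\frac\lambda{2L^2}\Big)^2.$$

**Combining the bounds.** Together with (S8), this shows that for every $\lambda>0$,

$$r+8I_Y+4S\ge\sqrt{\frac{m\lambda}{2L^2}}-\lambda\Big(2R+\frac1{2L^2}\Big).$$

The maximum of the right side is $m/(16L^2R+4)$, which proves (b). ∎

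## S4 Proofs of the Corollaries

### S4.1 Regular weights give subgaussian features

A Lipschitz function that is not affine is not a polynomial. So for some $\ell\ge3$, the coefficient $c_\ell(r):=\mathbb E[\sigma(rg)h_\ell(g)]$ is nonzero at $r=1$. Here $g\sim\mathcal N(0,1)$ and $h_\ell$ is the normalized Hermite polynomial. By continuity, we can choose $\delta\le1/(8K^2)$ so that $|c_\ell(r)|\ge c_*>0$ whenever $|r-1|\le\delta$.

Let $W$ be regular, with row lengths $r_i\sqrt{n_0}$ and matrix of cosines $\Omega$. The second moment matrix of the features is

$$\Sigma_{ii'}=\sum_{l\ge0}c_l(r_i)c_l(r_{i'})\,\Omega_{ii'}^l,$$

and each summand is a positive semidefinite matrix. Moreover,

$$\sum_{i'\ne i}|\Omega_{ii'}|^\ell\le\delta(\Omega^2)_{ii}\le\delta\|\Omega\|_{\rm op}\le4K^2\delta\le\tfrac12.$$

Gershgorin's theorem, applied to the matrix $(\Omega_{ii'}^\ell)$, yields

$$\Sigma\succeq(c_*^2/2)I.\tag{S10}$$

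The function $h(x)=\theta^\top\sigma(Wx/\sqrt{n_0})$ has Lipschitz constant at most $K\,\mathrm{Lip}(\sigma)|\theta|$. By (S10), this is at most $L_0\|h\|$ for a constant $L_0$. Gaussian concentration gives

$$\mathbb Ee^{h}\le\exp\big(\mathbb Eh+L_0^2\|h\|^2/2\big)\le2\exp\big((1+L_0^2)\|h\|^2/2\big),$$

where we used $\mathbb Eh\le(1+\|h\|^2)/2$. This proves Corollary 1. ∎

### S4.2 The best of $k$ seeds

Fix one feature map. If $Z$ is singular, there is almost surely no interpolator. Otherwise the interpolator has error at least $\xi^\top G^{-1}\xi$.

Let $r=m/j-1$, $\lambda=j^2/m$ and $\rho=0$. Apply Markov's inequality, then (S1) with $c=1$, then Cauchy–Schwarz, and finally Lemma S2 with $\kappa\downarrow0$. The probability of an interpolator with error at most $r$ is at most

$$e^{\lambda r/2}\,\mathbb Ee^{-\Lambda/2}\le\Big(e^{\lambda(1+r)}\frac{j!^2}{(\lambda m)^j}\Big)^{1/2}=e^{j/2}\frac{j!}{j^j}\le\sqrt j\,e^{1-j/2}.$$

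A union bound proves Corollary 2. ∎

## S5 Selection Rules in the Random Feature Model

### S5.1 Proof of Proposition 1

Regard $X$ as an $n_0\times m$ matrix. Let $U$ and $U_\perp$ be orthonormal bases of its column space and of the orthogonal complement. For a fresh Gaussian $W$, the matrices $\Xi:=U^\top W^\top$ and $\Xi_\perp:=U_\perp^\top W^\top$ are standard Gaussian, and they are independent of each other and of the data.

Let $U\tilde y$ be the minimum-norm solution of $X^\top v=Y$. The interpolator is $\hat y(x)=v^\top x$ with

$$v=U\tilde y+U_\perp\Xi_\perp\Xi^{-1}\tilde y.$$

Since $\mathbb E\operatorname{tr}(X^\top X)^{-1}=m/(n_0-m-1)$, we have

$$\mathbb E|U\tilde y-\beta/\sqrt{n_0}|^2=E_\infty,\qquad(n_0-m)\,\mathbb E|\tilde y|^2=\nu m.$$

Our tests do not involve $\Xi_\perp$. Averaging over it gives

$$E_{\rm test}=E_\infty+(n_0-m)\,\mathbb E|\Xi^{-1}\tilde y|^2.\tag{S11}$$

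For (a), accept $W$ if $|\Xi^{-1}\tilde y|^2\le|\tilde y|^2/t$. By (S6), the pass probability is $\mathbb P(\chi_1^2\ge t)$. Now use (S7), (S11) and Example 2.

For (b), take the QR decomposition $\Xi=OH$. By the Bartlett decomposition [22], $O$ is Haar distributed and independent of the upper triangular matrix $H$. The entries of $H$ are independent, those above the diagonal are standard Gaussian, and $H_{ll}^2\sim\chi^2_{m-l+1}$.

Accept $W$ if $H_{ll}^2\ge t$ for the last $t$ values of $l$. This test is label-blind and preserves the independence just described. The bound $\mathbb P(\chi_1^2\ge t)\ge\sqrt{2t/\pi}\,e^{-t/2}/(1+t)\ge e^{-t}$, valid for $t\ge2$, shows that the test passes with probability at least $e^{-t^2}$.

Let $\tau_l$ be the expected squared Frobenius norm of the inverse of the leading $l\times l$ block of $H$, with $\tau_0=0$. Block inversion gives

$$1+\tau_l=(1+\tau_{l-1})(1+\mathbb EH_{ll}^{-2}).$$

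Since $\mathbb E[1/\chi_i^2]=1/(i-2)$ for $i\ge3$,

$$1+\tau_m\le\Big(1+\frac1t\Big)^t\prod_{i=t+1}^m\frac{i-1}{i-2}\le e\,\frac{m-1}{t-1}\le\frac{6m}t.$$

Averaging over $O$ gives $\mathbb E|\Xi^{-1}\tilde y|^2=\tau_m\mathbb E|\tilde y|^2/m$, and (S11) completes the proof. ∎

### S5.2 Proof of Proposition 2

If no interpolating readout exists, keep the first $m$ neurons. The information bound is then Example 1 with $k=\binom{m+t}{t}$.

Let $N=m+t$, and condition on the $N$ drawn neurons being regular. The $m\times N$ feature matrix $F$ has i.i.d. rows, which are centered because $\sigma$ is odd. Each row is an $O(1)$-Lipschitz function of a standard Gaussian vector, so it is subgaussian. Together with (S10), this gives $cI\preceq\Sigma\preceq CI$.

With probability tending to one, the following hold for a small constant $\alpha>0$:

1. $\|F\|_{\rm op}\le C\sqrt m$ and $\|X\|_{\rm op}\le C\sqrt{n_0}$.
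2. $|Fv|\ge c\sqrt m\,|v|$ whenever $v$ has at most $\lceil\alpha N\rceil$ nonzero entries.
3. Each row of $F$ is at distance at least $c\sqrt t$ from the span of the other rows.

For the first two, we use [23, Theorem 5.39 and Remark 5.40]. An $m\times s$ matrix $A$ with independent subgaussian rows of second moment $\Sigma_A$ satisfies

$$\|A^\top A/m-\Sigma_A\|_{\rm op}\le\max\{\eta,\eta^2\},\qquad\eta=C\sqrt{s/m}+y/\sqrt m,$$

with probability at least $1-2e^{-cy^2}$, where the constants depend only on the subgaussian norm. Take $y$ to be a small multiple of $\sqrt m$. Property 1 follows directly. Property 2 follows by a union bound over supports, once $\alpha$ is small enough.

For property 3, condition on the other rows and let $\Pi$ project onto their orthogonal complement. The distance is an $O(1)$-Lipschitz function of a Gaussian vector, and its second moment is $\operatorname{tr}(\Pi\Sigma)\ge ct$. By Gaussian concentration, it is at least a constant times $\sqrt t$ except with probability $e^{-c't}$. Since $t\ge C\log m$, a union bound over the rows applies.

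Assume these three properties. By property 3, $F$ has rank $m$. Let $\theta_2=F^+Y$, and let $\theta_1$ minimize $|\theta|_1$ subject to $F\theta=Y$. This linear program has a solution supported on $m$ linearly independent columns, and we keep those neurons.

Take $v\in\ker F$ and write $v=v'+v''$, where $v'$ holds its $\lceil\alpha N\rceil$ largest entries. Then $|v''|\le|v|_1/\sqrt{\alpha N}$. Since $Fv'=-Fv''$, properties 1 and 2 give $|v'|\le C|v''|$. Hence

$$|v|\le C|v|_1/\sqrt N.$$

Apply this to $v=\theta_1-\theta_2$, for which $|v|_1\le2|\theta_2|_1\le2\sqrt N|\theta_2|$. We obtain $|\theta_1|\le C|\theta_2|$.

The diagonal entries of $(FF^\top)^{-1}$ are the inverse squares of the distances in property 3. Therefore

$$\mathbb E_{\beta,\varepsilon}|\theta_2|^2=\operatorname{tr}\big[(FF^\top)^{-1}(X^\top X/n_0+\sigma_\varepsilon^2I)\big]\le Cm/t.$$

The test error is at most $2\theta_1^\top\Sigma\theta_1+2|\beta|^2/n_0$. Since $t\le m$, its mean over $\beta$ and $\varepsilon$ is at most $Cm/t$. ∎
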